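\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\diag}{diag}

\title{Burke's theorem for the $M/M_D/c$ queue with aperiodic batch input:\\ Harmonic and nested shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
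A stationary $M/M/c$ queue reproduces its Poisson input, and its past
departures are independent of its future queue lengths. We determine when
this independence survives in the $M/M_D/c$ queue, whose servers are coupled
by Marshall--Olkin shocks. Since shared shocks release batches, we allow any
stable compound Poisson input whose batch sizes have greatest common divisor
one. For every $c\ge2$, among all shock rates and all fixed idle-set
assignment rules, exactly two dependent mechanisms have the property, up to
time scale and labelling. In the harmonic mechanism, a uniformly chosen set
of $k$ servers is hit at rate $1/k$, and the rule is arbitrary. In the nested
mechanism, the $k$ fastest servers are hit at rate $1$ for each $k$, and an
empty system must be filled slowest first. Each has the property for one
input at every stable load, and its queue length is then geometric. If the
marginal service rates are equal, or if the rule is uniform, deterministic,
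fastest-first or slowest-first, no other dependent mechanism even has
compound Poisson output.
\end{abstract}

\section{Introduction}

The stationary $M/M/c$ queue has Poisson output, and the departures before
any time are independent of the queue lengths from that time on. This is
Burke's theorem \cite{Burke:1956,Reich:1957}, and it is the reason that such
queues can be placed in series and analyzed one at a time.
Bu, Thapa and Zhao~\cite{Bu-Thapa-Zhao:2026}, extending the two-server model
of~\cite{Thapa-Zhao:2026}, identified the $M/M_D/c$ queue as the counterpart
of $M/M/c$ for dependent servers. In their model every set of servers has a
Poisson clock that ends the services in progress on that set, as in the
construction of Marshall and Olkin~\cite{Marshall-Olkin:1967}. They observed
that a shared shock excludes Poisson output, because customers then leave
together. But customers who leave one station together also reach the next
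one together, so the appropriate class of flows is compound Poisson. This
suggests a question: which $M/M_D/c$ queues have a Burke theorem when
arrivals may come in batches?

We answer it for all $c\ge2$, all $2^c-1$ shock rates, and all assignment
rules that depend only on the set of idle servers. The input is any stable
compound Poisson process that is \emph{aperiodic}, meaning that its batch
sizes have greatest common divisor one. Up to time scale and labelling, two
dependent mechanisms remain, and neither has a free parameter. The
\emph{harmonic} mechanism is homogeneous, and any two of its residual service
times have correlation $1/3$. The \emph{nested} mechanism has servers of rates
$1,2,\ldots,c$ and requires customers to take the slowest idle server. In
particular, no small dependent perturbation of $M/M/c$ has a Burke theorem,
however the aperiodic input and the assignment rule are adjusted.

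The work lies in showing that the list is complete. Once the two mechanisms
are written down, their reversibility is a short calculation, of a kind
familiar from networks with batch movements~\cite{Henderson-Taylor:1990}.
The departure rates $1/k$, the arrival rates $r^k/k$ and the geometric
equilibrium already occur, without the cutoff at $c$, in the integrable
particle system of Frassek, Giardin\`a and
Kurchan~\cite{Frassek-Giardina-Kurchan:2020}. That system is now called the
harmonic process, and we borrow the name. Carinci, Giardin\`a and
Redig~\cite{Carinci-Giardina-Redig:2021} classify jump rates under a related
consistency condition for particles that move one at a time.
Martin~\cite{Martin:2009} proves Burke theorems for discrete-time batch
queues in which a service batch removes as many customers as it can. Here a
shock may be spent on idle servers while other servers stay busy, and the
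queue length need not be a Markov process.

Poisson output is usually deduced from independence between the state and
the past departures; see Kelly~\cite{Kelly:1979} and
Melamed~\cite{Melamed:1979}. Our proof starts with an implication in the
other direction. It uses exponential tilting, and is related to the fact that
a stable queue preserves effective bandwidths for small values of the
parameter~\cite{Chang-Zajic:1995}. The contributions, all for stable aperiodic
input and fixed idle-set rules, are as follows.

\begin{enumerate}
\item \emph{Classification of the Burke property.}
For dependent servers, past departures are independent of future queue
lengths if and only if the queue length is reversible. This happens exactly
for the harmonic mechanism and for the nested mechanism filled slowest first,
each with an explicit one-parameter family of inputs.

\item \emph{Consequences of the output law alone.}
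If the output is compound Poisson, it has the law of the input, and the
current queue length is independent of past departures. For dependent
servers, some shock must then hit all $c$ servers, the queue length is
geometric, and a customer entering an empty system must take a slowest server.

\item \emph{Complete lists for the standard rules.}
We find all mechanisms with compound Poisson output under uniform,
deterministic, fastest-first and slowest-first assignment, and under any rule
when the marginal rates are equal. For independent servers of unequal rates,
no deterministic rule gives Poisson output. A two-server instance of this
last fact is computed in~\cite{Bu-Thapa-Zhao:2026}.
\end{enumerate}

Section~\ref{sec:model} describes the model and states the results.
Section~\ref{sec:output} converts compound Poisson output into matrix
identities. Section~\ref{sec:largest} uses them to determine the size of the
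largest shock, and Section~\ref{sec:characterization} completes the
classification. Section~\ref{sec:examples} gives examples and is followed by
a short conclusion.

\section{Model description and main results}
\label{sec:model}

\subsection{The queue with batch arrivals}

\paragraph{Shocks and assignment.}
We use the service mechanism of~\cite{Bu-Thapa-Zhao:2026}. Let $c\ge2$ and
$\I=\{1,\ldots,c\}$. Each nonempty $A\subseteq\I$ carries an independent
Poisson process of rate $\mu_A\ge0$, at whose points all customers in service
on $A$ depart. We call $A$ a \emph{shock set} if $\mu_A>0$. For
$\emptyset\ne C\subseteq B\subseteq\I$, put
\[
 \nu_i=\sum_{A\ni i}\mu_A,\qquad
 \nu(B)=\sum_{i\in B}\nu_i,\qquad
 \alpha(B)=\sum_{A:\,A\cap B\ne\emptyset}\mu_A,\qquad
 \delta_C(B)=\sum_{A:\,A\cap B=C}\mu_A,
\]
with $\nu(\emptyset)=\alpha(\emptyset)=0$. Every marginal rate $\nu_i$ is
assumed positive. Note that
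$\delta_{\{i\}}(B)=\alpha(B)-\alpha(B\setminus\{i\})$. Write
\[
 R_k=\sum_{|A|=k}\mu_A,\qquad
 \Sigma=\sum_kR_k,\qquad
 \Theta=\sum_kkR_k=\nu(\I),\qquad
 K=\max\{k:R_k>0\},
\]
so that $R_k=0$ for $k>c$. The servers are \emph{independent} if $K=1$ and
\emph{dependent} if $K\ge2$.

The waiting room is infinite, service is nonpreemptive, and no server idles
while a customer waits. Customers enter service one after another. One who
finds the idle set $E$ takes server $i\in E$ with a fixed probability
$p_i(E)$, using fresh randomness. The \emph{filling order} $(I_1,\ldots,I_c)$
is the random sequence of servers taken by $c$ customers who enter an empty
system with no shock in between.

\paragraph{Arrivals.}
Batches of size $k\ge1$ arrive in independent Poisson processes of rates
$a_k\ge0$, independently of the shocks. Throughout the paper we assume
stability and aperiodicity:
\begin{equation}\label{eq:input}
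 0<\lambda:=\sum_kka_k<\Theta,\qquad \gcd\{k:a_k>0\}=1.
\end{equation}
Ordinary Poisson input is included. Put $a=\sum_ka_k$.

\paragraph{States and transition matrices.}
The state $Y(t)$ is the busy set when at most $c$ customers are present, and
the number of customers otherwise. The set $\I$ is identified with the
integer $c$. Let $x(y)$ be the number of customers in state $y$, and let
$X(t)=x(Y(t))$ be the queue length. We view $\alpha$ and $\nu$ as column
vectors on the state space by evaluating them at the busy set. The row vector
$e_y$ is the unit mass at $y$, and $\one_n$ is the indicator column of
$\{y:x(y)=n\}$.

Let $P$ be the stochastic matrix that admits one customer. For $1\le k\le c$,
let $D_k$ contain the rates of the transitions in which exactly $k$ customers
depart, including the subsequent refill. The generator is
\begin{equation}\label{eq:generator}
 Q=D_0+\sum_{k=1}^cD_k,\qquad D_0=L-aI,\qquad
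 L=\sum_ka_kP^k-\diag(\alpha).
\end{equation}
These matrices are bounded operators on bounded functions, and
\begin{equation}\label{eq:alpha-nu}
 \alpha=\sum_{k=1}^cD_k\one,\qquad \nu=\sum_{k=1}^ckD_k\one.
\end{equation}
Every state leads to $\emptyset$, and $Qx=\lambda-\Theta<0$ outside a finite
set. By Foster's criterion there is a unique stationary law $\pi$. It is
positive exactly on the states accessible from $\emptyset$, which are the
recurrent states. We write $\pi_n=\pi\one_n$, and $Y$ is stationary unless an
initial state is indicated. Finally, $N(t)$ and $D(t)$ count the customers who
arrive and depart in $(0,t]$. We call $D$ the \emph{output}.

\subsection{Harmonic and nested shocks}

\begin{definition}\label{def:mechanisms}
Let $\theta>0$. The shock mechanism is \emph{harmonic} if
\[
 \mu_A=\frac{\theta}{|A|\binom{c}{|A|}},\qquad \emptyset\ne A\subseteq\I.
\]
It is \emph{nested} if the servers can be labelled so that the shock sets are
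$\{j,j+1,\ldots,c\}$, $1\le j\le c$, each of rate $\theta$. A nested mechanism
is \emph{filled slowest first} if, in this labelling, the filling order is
$(1,\ldots,c)$ almost surely.
\end{definition}

In the harmonic case $R_k=\theta/k$ and $\nu_i=\theta$. In the nested case
$R_k=\theta$ and $\nu_i=i\theta$.

\begin{proposition}[Two reversible queues]\label{prop:sufficiency}
Let the mechanism be harmonic, or nested and filled slowest first. Let
$a_k=R_kr^k$ for all $k$, where $0<r<1$. Then $X$ is a reversible Markov
chain and $\pi_n=(1-r)r^n$ for $n\ge0$.
\end{proposition}

\begin{proof}
The harmonic rates are $\mu_A=\theta\int_0^1u^{|A|-1}(1-u)^{c-|A|}\,du$.
If $|B|=m$ and $C\subseteq B$ has $k\ge1$ elements, summing over
$A\setminus B$ gives
\begin{equation}\label{eq:harmonic-marginal}
 \delta_C(B)=\theta\int_0^1u^{k-1}(1-u)^{m-k}\,du
            =\frac{\theta}{k\binom mk}.
\end{equation}
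In the nested case every recurrent busy set is of the form $\{1,\ldots,m\}$,
and for each $k\le m$ exactly one shock set meets it in $k$ servers. In both
cases, therefore, $X$ jumps from $n+k$ to $n$ at rate $R_k$ for every
$n\ge0$. The opposite jump has rate $R_kr^k$, so the geometric law satisfies
detailed balance.
\end{proof}

As $r$ runs through $(0,1)$, the arrival rate $\sum_kkR_kr^k$ takes each value
in $(0,\Theta)$ once.

\subsection{The Burke property}

\begin{definition}\label{def:Burke}
The stationary queue has the \emph{Burke property} if $(D(s))_{0\le s\le t}$
is independent of $(X(s))_{s\ge t}$ for every $t>0$.
\end{definition}

The definition involves no server labels. It holds whenever $Y(t)$ is
independent of past departures, as it is in a quasi-reversible
queue~\cite{Kelly:1979}. Since the departures after $t$ are the downward jumps
of $X$, the Burke property makes the increments of $D$ independent. They are
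also stationary, so the output is then compound Poisson.

\begin{theorem}[Classification]\label{thm:main}
Assume \eqref{eq:input} and let the servers be dependent. For any assignment
probabilities $p_i(E)$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The queue has the Burke property.
\item[\textup{(b)}] The stationary process $X$ has the same law as its time
reversal.
\item[\textup{(c)}] The mechanism is harmonic, or is nested and filled slowest
first, and there is $r\in(0,1)$ with $a_k=R_kr^k$ for all $k$.
\end{enumerate}
\end{theorem}

The second theorem makes an assumption only on the law of the output.

\begin{theorem}[Compound Poisson output]\label{thm:output}
Assume \eqref{eq:input}, and suppose that the stationary output is a compound
Poisson process.
\begin{enumerate}
\item[\textup{(i)}] The output has the law of the input, and $X(t)$ is
independent of $(D(s))_{0\le s\le t}$.
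\item[\textup{(ii)}] If the servers are independent, then $\nu_{I_1}$ is
distributed as the rate of a uniformly chosen server.
\item[\textup{(iii)}] If the servers are dependent, then $\mu_\I>0$ and
$\nu_{I_1}=\min_i\nu_i$ almost surely. Moreover, for some $r\in(0,1)$,
$a_k=R_kr^k$ for all $k$ and $\pi_n=(1-r)r^n$ for all $n$.
\item[\textup{(iv)}] If the servers are dependent and the sequence
$(\nu_{I_1},\ldots,\nu_{I_c})$ is nonrandom, then condition \textup{(c)} of
Theorem~\ref{thm:main} holds.
\end{enumerate}
\end{theorem}

The theorems are proved in
Sections~\ref{sec:output}--\ref{sec:characterization}.

\begin{corollary}[Standard assignment rules]\label{cor:rules}
In each setting below, some input satisfying \eqref{eq:input} gives compound
Poisson output if and only if the mechanism is one of those listed.
Ties between servers of equal rate may be broken by any fixed probabilities.
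\begin{center}\normalfont
\begin{tabular}{lp{0.52\textwidth}}
\hline
Setting & Mechanisms\\\hline
Equal rates $\nu_i$, any rule & independent; harmonic\\
Uniform choice of idle server & independent; harmonic\\
Fastest idle server first & independent with equal rates; harmonic\\
Slowest idle server first & independent with equal rates; harmonic; nested\\
Any deterministic rule & independent with equal rates; harmonic; nested and
filled slowest first\\\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
In every row but the second, the sequence $(\nu_{I_m})$ is nonrandom, so
necessity follows from parts (ii) and (iv) of Theorem~\ref{thm:output}. In the
second row, part (iii) forces dependent servers to have equal rates, and the
first row applies. Sufficiency follows from reversibility; see the proof of
Theorem~\ref{thm:main}. The dependent cases are reversible by
Proposition~\ref{prop:sufficiency}, and the $M/M/c$ queue length is a
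birth-and-death chain. Independent servers with uniform assignment and Poisson
input are also a classical case~\cite{Kelly:1982}: the weights
$(c-|B|)!\prod_{i\in B}(\lambda/\nu_i)$, continued geometrically with ratio
$\lambda/\Theta$ above $c$, satisfy detailed balance.
\end{proof}

\section{Compound Poisson output and the queue length}
\label{sec:output}

\subsection{Recovering the queue length from the output}

A customer who is present at time $0$ adds one to the long-run departure
count, whichever server that customer occupies. The next lemma expresses this
through generating functions. Put $\Lambda(z)=\sum_ka_k(z^k-1)$.

\begin{lemma}[Long-run departure transform]\label{lem:tilt}
There is $z_0\in(0,1)$ such that, for each $z\in(z_0,1)$, the function
$\psi_t(y)=e^{-t\Lambda(z)}\E_y[z^{D(t)}]$ is bounded in $(t,y)$, and
\[
 \lim_{t\to\infty}\psi_t(y)=\kappa(z)z^{x(y)}
\]
for every recurrent $y$, with a constant $0<\kappa(z)<\infty$.
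\end{lemma}

\begin{proof}
The density $z^{N(t)}e^{-t\Lambda(z)}$ changes the arrival rates to $a_kz^k$
and leaves the shocks and assignments unchanged. Mark the resulting queue by
a tilde. It is stable and has the same recurrent states. With
$V(y)=z^{-x(y)}$, the identity $D(t)=X(0)+N(t)-X(t)$ gives
\[
 \psi_t(y)=z^{x(y)}\,\widetilde\E_y[V(Y(t))].
\]
When all servers are busy, $\widetilde QV=-\varepsilon V$, where
$\varepsilon=\sum_k(R_k-a_k)(1-z^k)$. As $z\uparrow1$, the ratio
$\varepsilon/(1-z)$ tends to $\Theta-\lambda>0$, so $\varepsilon>0$ for $z$
near $1$. At the finitely many other states $\widetilde QV$ is finite. Hence
$\widetilde QV\le-\varepsilon V+C$ for some $C\ge0$, and uniformization gives
$\widetilde\E_y[V(Y(t))]\le V(y)+C/\varepsilon$. Thus
$\psi_t\le1+C/\varepsilon$.

By Fatou's lemma, $\kappa(z):=\widetilde\pi V$ is finite. For recurrent $y$,
stationarity of $\widetilde\pi$ gives
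$\widetilde\PP_y(Y(t)=y')\le\widetilde\pi(y')/\widetilde\pi(y)$. Dominated
convergence now shows that $\widetilde\E_y[V(Y(t))]\to\kappa(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:output}\textup{(i)}]
Write $\E[z^{D(t)}]=e^{t\Lambda^*(z)}$. Let $Z$ be a bounded function of the
departures in $(0,s]$. By the Markov property and the independent increments
of $D$,
\begin{equation}\label{eq:independent-increments}
 \E[Z\psi_t(Y(s))]=\E[Z]\,e^{t(\Lambda^*(z)-\Lambda(z))}.
\end{equation}
Take $z\in(z_0,1)$. For $Z=1$, the left side has a finite positive limit as
$t\to\infty$. Hence $\Lambda^*=\Lambda$ on $(z_0,1)$. These are power series,
so the input and output have the same batch rates. Letting $t\to\infty$ for
general $Z$ gives $\kappa(z)\E[Zz^{X(s)}]=\E[Z]$, and therefore
\[
 \E[Zz^{X(s)}]=\E[Z]\,\E[z^{X(s)}],\qquad z_0<z<1.
\]
Comparing coefficients proves the independence.
\end{proof}

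\subsection{Matrix identities}

For a finite product $W$ of the matrices $L,D_1,\ldots,D_c$, let $\chi(W)$ be
the number obtained by replacing each $D_k$ by $a_k$ and each $L$ by $0$.

\begin{lemma}[Product identities]\label{lem:words}
If the output is compound Poisson, then for every such product $W$,
\begin{equation}\label{eq:words}
 \pi W\one_n=\chi(W)\pi_n,\qquad n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Let $t=t_0+\cdots+t_j$. Consider the joint density of the event that
$X(t)=n$ and that the departures in $(0,t]$ have sizes $k_1,\ldots,k_j$ and
divide this interval into pieces of lengths $t_0,\ldots,t_j$. Computing it
from \eqref{eq:generator} and from Theorem~\ref{thm:output}(i) gives
\[
 \pi e^{t_0D_0}D_{k_1}e^{t_1D_0}\cdots D_{k_j}e^{t_jD_0}\one_n
   =e^{-at}a_{k_1}\cdots a_{k_j}\pi_n.
\]
By continuity this holds for all $t_0,\ldots,t_j\ge0$. Multiply by $e^{at}$,
which replaces $D_0$ by $L$, and take derivatives of any orders in
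$t_0,\ldots,t_j$ at zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:output}\textup{(ii)}]
Independent servers release customers singly, so $a_1=\lambda$ by part (i).
Put $\sigma=\pi D_1^{c-1}$. Then $\sigma(\emptyset)=\lambda^{c-1}\pi_0$ by
\eqref{eq:words}. Summing over the orders in which the servers other than $i$
can finish gives
\[
 \sigma(\{i\})=\pi_c\,(c-1)!\prod_{j\ne i}\nu_j=\frac{C}{\nu_i},
\]
where $C>0$ does not depend on $i$. The column of $L$ indexed by $\emptyset$
is zero, so
\[
 0=\sigma L^{j+1}\one_1
  =\sum_i(-\nu_i)^j\bigl[\lambda^c\pi_0\,p_i(\I)-C\bigr],\qquad j\ge0.
\]
By the Vandermonde determinant, the brackets sum to zero over each class of
servers with a common rate $\gamma$. Thus $\PP(\nu_{I_1}=\gamma)$ is
proportional to the size of that class.
\end{proof}

\section{The size of the largest shock}
\label{sec:largest}

In this section and the next, the servers are dependent and the output is
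compound Poisson. For a sequence $w=(k_1,\ldots,k_j)$ in $\{1,\ldots,c\}$, put
\[
 |w|=k_1+\cdots+k_j,\qquad D_w=D_{k_1}\cdots D_{k_j},\qquad
 R_w=R_{k_1}\cdots R_{k_j}.
\]
The number $e_yD_w\one$ is the sum of $\mu_{A_1}\cdots\mu_{A_j}$ over the
shock sequences that release batches of sizes $k_1,\ldots,k_j$ from state $y$
in the absence of arrivals.

\begin{lemma}[Successive batches]\label{lem:batches}
We have $R_1,\ldots,R_K>0$, and there is $r\in(0,1)$ with $a_k=R_kr^k$ for all
$k$. The numbers $h_m=r^{c-m}\pi_m/\pi_c$, $m\ge0$, are positive. With $h_m=0$
for $m<0$,
\begin{equation}\label{eq:batches}
 e_nD_w\one=R_w\,h_{n-|w|},\qquad n\ge c.
\end{equation}
\end{lemma}

\begin{proof}
By aperiodicity all large integers are recurrent. Fix a shock set $A$ of size
$K$. Applying it repeatedly shows that every $n\ge c$ is recurrent. If
$1\le k\le K$ and $A$ strikes twice from state $c+k$, the second shock
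releases exactly $k$ customers. The output therefore has batches of size $k$,
and $a_k>0$ by Theorem~\ref{thm:output}(i). In particular $a_1>0$, so every
$\pi_m$ is positive. For the same reason $a_k=0$ when $k>K$.

Taking $W=D_k$ in \eqref{eq:words} gives $\pi_{n+k}R_k=a_k\pi_n$ for $n\ge c$.
The case $k=1$ shows that $R_1>0$ and $\pi_n=\pi_cr^{n-c}$ for $n\ge c$, with
$r=a_1/R_1<1$. The other cases then give $a_k=R_kr^k$. For $n\ge c$ and
$|w|\le n$, equation \eqref{eq:words} reads
$\pi_n\,e_nD_w\one=R_wr^{|w|}\pi_{n-|w|}$, which is \eqref{eq:batches}. If
$|w|>n$, both sides of \eqref{eq:batches} vanish.
\end{proof}

The right side of \eqref{eq:batches} does not depend on the order of the
batches. This symmetry restricts the ways in which shock sets can overlap.

\begin{proposition}[A shock on all servers]\label{prop:largest}
We have $K=c$.
\end{proposition}

\begin{proof}
Suppose that $2\le K<c$. Call a shock set of size $K$ a \emph{block}, and let
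$J\ge1$ be the number of blocks.

\emph{A block contains every shock set that meets it.}
Fix $n$ with $K<n\le c$, and give weight $\mu_A\mu_{A'}$ to each ordered pair
$(A,A')$ with $|A\cup A'|=n$. The pairs with $|A|=j$ have total weight
\[
 e_cD_jD_{n-j}\one=R_jR_{n-j}h_{c-n},\qquad 1\le j\le n-1,
\]
and those with $|A|=n$ have weight zero. This expression is unchanged when
$j$ is replaced by $n-j$, so the weighted sum of $2|A|-n$ is zero. The weights
are symmetric in $A$ and $A'$. Hence the weighted sum of
$|A|+|A'|-n=|A\cap A'|$ is also zero. Thus two shock sets that intersect have
a union of size at most $K$, which proves the claim. In particular, distinct
blocks are disjoint.

\emph{The blocks partition $\I$.}
Start from state $c+K-1$. The first batch of size $K$ leaves nobody waiting
and leaves an idle server in one block. Each further batch of size $K$ empties
one of the other blocks. Hence $e_{c+K-1}D_K^{J+1}\one=0$, and
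\eqref{eq:batches} gives $c-1-JK<0$. As the blocks are disjoint, $c=JK$ and
$J\ge2$. Every shock set now lies in a single block.

\emph{The case $K\ge3$.}
Let $w$ consist of $K-1$, $K-1$, $2$ and $J-2$ copies of $K$. Then $|w|=c$, so
$e_cD_w\one>0$ by Lemma~\ref{lem:batches}. Some shock sequence therefore
empties state $c$ in batches of these sizes. The batches taken from any one
block add up to $K$, so a batch of size $K-1$ must be accompanied by one of
size $1$. But $w$ has no entry equal to $1$, a contradiction.

\emph{The case $K=2$.}
Here $c=2J$. From either of the states $c$ and $c+1$, a sequence of $J$
batches of size two uses each block once, in any order. Thus
$e_cD_2^J\one=e_{c+1}D_2^J\one$. Also $e_cD_k\one=R_k$. By \eqref{eq:batches},
\begin{equation}\label{eq:h-values}
 h_0=h_1,\qquad h_{c-1}=h_{c-2}=1.
\end{equation}
Define the Hermite polynomials $H_n(s,t)$ by $\sum_nH_nz^n=e^{sz+tz^2}$. They
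satisfy
\begin{equation}\label{eq:Hermite}
 \partial_sH_n=H_{n-1},\qquad nH_n=sH_{n-1}+2tH_{n-2},\qquad H_0=1.
\end{equation}
Consider the polynomial $G(s,t)=e_c\exp(sD_1/R_1+tD_2/R_2)\one$. On the
subsets of $\I$, each $D_k$ is a Kronecker sum over the blocks, so $G$ is a
product over the blocks. A single block can release the nonempty batch
sequences $(1)$, $(1,1)$ and $(2)$ only. Expanding $G$ by \eqref{eq:batches}
as well, we obtain
\begin{equation}\label{eq:factorization}
 G(s,t)=\sum_{n=0}^ch_{c-n}H_n(s,t)
       =\prod_{\ell=1}^J\bigl[1+\omega_\ell(t+\xi_\ell s^2+\eta_\ell s)\bigr]
\end{equation}
with $\omega_\ell>0$ and $\xi_\ell,\eta_\ell\ge0$. Give $s$ degree one and $t$
degree two, so that $H_n$ is homogeneous of degree $n$. With
$\omega=\prod_\ell\omega_\ell$, the terms of degrees $c$ and $c-1$ are
\[
 h_0H_c=\omega\prod_\ell(t+\xi_\ell s^2),\qquad
 h_1H_{c-1}=\omega\sum_\ell\eta_\ell s\prod_{j\ne\ell}(t+\xi_js^2).
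\]
Each $\xi_\ell$ is positive, because $H_c(1,0)=1/c!$. The $\xi_\ell$ are also
distinct. Indeed, a repeated value $\xi$ would make $H_c$ and
$H_{c-1}=\partial_sH_c$ vanish at $(1,-\xi)$, and the recurrence in
\eqref{eq:Hermite} would give $H_0=0$. Differentiate the first identity in
$s$, use $h_0=h_1$, and compare with the second at $(1,-\xi_\ell)$. This gives
$\eta_\ell=2\xi_\ell>0$. The product in \eqref{eq:factorization} now yields
\[
 \partial_s^2G(0,0)-\partial_sG(0,0)
   =\sum_{\ell\ne j}\omega_\ell\eta_\ell\,\omega_j\eta_j>0.
\]
By the sum in \eqref{eq:factorization}, the same quantity equals
$h_{c-2}-h_{c-1}$, which is zero by \eqref{eq:h-values}. This contradiction
completes the proof.
\end{proof}

\section{Characterization of the service mechanism}
\label{sec:characterization}

We now know that $R_1,\ldots,R_c>0$. Rescale time so that $R_1=1$. Since
$e_{m+c}D_c\one=R_c$, equation \eqref{eq:batches} gives $h_m=1$ for all
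$m\ge0$, that is,
\begin{equation}\label{eq:geometric}
 \pi_n=(1-r)r^n,\qquad n\ge0.
\end{equation}
Because $a_1>0$, admitting one customer to a recurrent state gives a recurrent
state. So does deleting a shock set from a recurrent subset of $\I$.

\subsection{The filling order}

Let $B_m=\{I_1,\ldots,I_m\}$ and $\rho_m=e_\emptyset P^m$. For $m\le c$, the
vector $\rho_m$ is the law of $B_m$; in particular $\rho_c=e_c$. When the
shock $\I$ strikes in state $c+m$, the $m$ remaining customers enter an empty
system. Hence
\begin{equation}\label{eq:reset}
 \rho:=\frac{\pi D_c}{a_c}=\sum_{m\ge0}\pi_m\rho_m.
\end{equation}

Call a signed row vector $u$, supported on the $m$-element subsets of $\I$,
\emph{regular at level $m$} if
\[
 uD_w\one=R_w\,u\one\qquad\text{whenever }|w|\le m.
\]
These vectors form a linear space. If $u$ is regular at level $m$ and
$k\le m$, then $uD_k$ is regular at level $m-k$. By \eqref{eq:alpha-nu}, a
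vector that is regular at level $m$ satisfies
\begin{equation}\label{eq:regular-means}
 u\alpha=f_m\,u\one,\qquad u\nu=g_m\,u\one,\qquad\text{where}\quad
 f_m=\sum_{k=1}^mR_k,\quad g_m=\sum_{k=1}^mkR_k.
\end{equation}
Each $\rho_m$ with $m\le c$ is regular. Indeed, \eqref{eq:words} with
$W=D_cD_w$ gives
$\pi_m\rho_mD_w\one=R_wr^{|w|}\pi_{m-|w|}=R_w\pi_m$.

\begin{lemma}[Rates along the filling order]\label{lem:filling}
For $1\le m\le c$,
\begin{equation}\label{eq:filling}
 \alpha(B_m)=f_m\ \text{ almost surely},\qquad
 \E[\nu_{I_m}]=mR_m,\qquad \E[\delta_{B_m}(B_m)]=R_m.
\end{equation}
Moreover, $R_1\ge\cdots\ge R_c$. Every server has $\nu_i\ge1$, with equality
if $\{i\}$ is recurrent.
\end{lemma}

\begin{proof}
The second identity follows from $\rho_m\nu=g_m$, and the third is
$\rho_mD_m\one=R_m$. The quantity $\delta_{B_m}(B_m)$ is the total rate of the
shock sets containing $B_m$. It is nonincreasing in $m$, and hence so is $R_m$.

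For the first identity, consider the column vector
\[
 \beta_m=\diag(\alpha-f_m)\one_m=\sum_{k=1}^mD_k\one_{m-k}-f_m\one_m.
\]
Lemma~\ref{lem:words} gives $\rho L\beta_m=0$ and $\pi L\beta_m=0$. We have
$\rho_{m-k}P^k=\rho_m$ and $a_k\pi_{m-k}=R_k\pi_m$, so the part of $\rho L$ on
level $m$ is $\pi_m\rho_m\diag(f_m-\alpha)$. Therefore
\[
 0=\rho L\beta_m=-\pi_m\E\bigl[(\alpha(B_m)-f_m)^2\bigr].
\]

Next, \eqref{eq:words} gives
$\sum_i\pi(\{i\})(\nu_i-1)=\pi\beta_1=r\pi_0-\pi_1=0$. Since
$\rho_1\beta_1=0$, we also have
$\sum_i\pi(\{i\})\nu_i(\nu_i-1)=-\pi L\beta_1=0$. Subtraction shows that
$\nu_i=1$ whenever $\{i\}$ is recurrent.

Finally, fix any server $i$, and delete from $\I$ all shock sets that do not
contain $i$. The remaining set is recurrent and contains $i$. Let $C$ be a
minimal nonempty recurrent subset of it. A shock set that meets $C$ contains
$i$ by construction, and contains $C$ by minimality. Suppose $|C|\ge2$, and
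let $I_m$ be the last element of $C$ in a filling order of positive
probability. Then $\alpha(B_m)=\alpha(B_{m-1})$, contrary to $R_m>0$. Hence
$C=\{j\}$ for some $j$, and $\nu_i\ge\nu_j=1$.
\end{proof}

Since $\nu_{I_1}=\alpha(B_1)=1$, this lemma, together with
Lemma~\ref{lem:batches}, Proposition~\ref{prop:largest} and
\eqref{eq:geometric}, proves Theorem~\ref{thm:output}(iii).

\subsection{A nonrandom sequence of rates}

\begin{lemma}[Equal marginal rates]\label{lem:equal}
If $\nu_i=1$ for every $i$, the mechanism is harmonic.
\end{lemma}

\begin{proof}
By \eqref{eq:filling}, $R_k=1/k$. Let $\mu^*$ be the harmonic rates with
$\theta=1$. They have the same totals $R_k$, and
\eqref{eq:harmonic-marginal} shows that the corresponding function $\alpha^*$
satisfies $\alpha^*(B)=f_{|B|}$. Suppose that $\mu$ and $\mu^*$ agree on all
sets with fewer than $k$ elements. Since
$\alpha(\I\setminus A)=\Sigma-\sum_{\emptyset\ne A'\subseteq A}\mu_{A'}$, we
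then have
\[
 \alpha(\I\setminus A)-f_{c-k}=\mu_A^*-\mu_A,\qquad |A|=k.
\]
The vector $e_cD_k=\sum_{|A|=k}\mu_Ae_{\I\setminus A}$ is regular, so
\eqref{eq:regular-means} gives $\sum_{|A|=k}\mu_A(\mu_A^*-\mu_A)=0$. Also
$\sum_{|A|=k}\mu_A^*(\mu_A^*-\mu_A)=0$, because $\mu_A^*$ is constant on these
sets and the totals agree. Hence $\sum_{|A|=k}(\mu_A^*-\mu_A)^2=0$, and the
lemma follows by induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:output}\textup{(iv)}]
The hypothesis and \eqref{eq:filling} give $\nu_{I_j}=jR_j$ almost surely. Fix
$2\le m\le c$ and put $d_j=\E[\delta_{\{I_j\}}(B_m)]$ for $j\le m$. Then
$d_m=f_m-f_{m-1}=R_m$. The regular vector $\rho_mD_1$ has mass $\sum_jd_j=1$,
and \eqref{eq:regular-means} gives $\sum_jd_j(g_m-jR_j)=g_{m-1}$. Separating
the terms with $j=m$,
\begin{equation}\label{eq:recursion}
 \sum_{j<m}d_j=1-R_m,\qquad \sum_{j<m}d_j\,jR_j=mR_m(1-R_m).
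\end{equation}
For $m=2$ this says that $(1-R_2)(2R_2-1)=0$.

\emph{The case $R_2=1/2$.}
If $jR_j=1$ for all $j<m$, then \eqref{eq:recursion} gives
$(1-R_m)(mR_m-1)=0$. Since $R_m\le R_2<1$, it follows that $mR_m=1$. By
induction all marginal rates equal $1$, and Lemma~\ref{lem:equal} applies.

\emph{The case $R_2=1$.}
Suppose that $m\ge3$ is the first index with $R_m<1$. Then
$\nu_{I_{m-1}}=m-1=\alpha(B_{m-1})$, so every shock set that meets $B_{m-1}$
contains $I_{m-1}$. Thus $d_j=0$ for $j<m-1$, and \eqref{eq:recursion} gives
$\nu_{I_m}=mR_m=m-1\ge2$. On the other hand, by \eqref{eq:filling},
\[
 \E[\delta_{B_{m-1}}(B_m)]
 =\E[\delta_{B_{m-1}}(B_{m-1})-\delta_{B_m}(B_m)]=R_{m-1}-R_m>0.
\]
With positive probability, some shock therefore takes $B_m$ to $\{I_m\}$.
This singleton is then recurrent, so $\nu_{I_m}=1$, a contradiction.

Hence $R_m=1$ and $\nu_{I_m}=m$ for all $m$. The rates are distinct, so the
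filling order is nonrandom; label the servers so that $I_m=m$. As
$\nu_m=\alpha(\{1,\ldots,m\})$, a shock set with least element $j$ contains
every $m\ge j$. Its rate is $\alpha(B_j)-\alpha(B_{j-1})=1$. The mechanism is
thus nested and filled slowest first.
\end{proof}

\subsection{Arbitrary assignment rules}

It remains to remove the hypothesis on the filling order. This is the only
step that uses more of the Burke property than the law of the output.

\begin{proposition}[The Burke property determines the rate sequence]
\label{prop:nonrandom}
If the queue has the Burke property, then $(\nu_{I_1},\ldots,\nu_{I_c})$ is
nonrandom.
\end{proposition}

\begin{proof}
\emph{Total completion rates.}
Fix $m\le c$ and $t>0$. The probability, from state $y$, that $X$ equals $m$
throughout $[0,t]$ is $\phi(y)=\one_m(y)e^{-(a+\alpha(y))t}$. By the Burke
property, the proof of Lemma~\ref{lem:words} applies with $\phi$ in place of
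$\one_n$ and gives $\pi D_c\phi=a_c\pi\phi$. By \eqref{eq:reset} and
\eqref{eq:filling}, it follows that $\pi\phi=\rho\phi=\pi_me^{-(a+f_m)t}$ for
all $t>0$. Distinct exponentials are linearly independent, so
\begin{equation}\label{eq:graded}
 \alpha(B)=f_{|B|}\qquad\text{for every recurrent }B\subseteq\I.
\end{equation}

\emph{Servers that can finish alone.}
Let $B$ be recurrent with $|B|=m\ge1$. Call $i\in B$ \emph{extreme} in $B$ if
$\delta_{\{i\}}(B)>0$, and let $\varphi(B)$ be the number of extreme servers.
We need two facts.
\begin{enumerate}
\item[(E1)] If $i$ is extreme in $B$, then $\delta_{\{i\}}(B)=R_m$.
\item[(E2)] Every shock set $A$ that meets $B$ contains a server that is
extreme in $B$.
\end{enumerate}
For (E1), note that $B\setminus\{i\}$ is recurrent and apply
\eqref{eq:graded}. For (E2), start from the recurrent set $B\setminus A$ and
admit customers one at a time, until all of $B$ is busy for the first time.
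Let $C\supseteq B$ be the final busy set and $i\in A\cap B$ the last server
taken. Both $C$ and $C\setminus\{i\}$ are recurrent, so
$\delta_{\{i\}}(B)\ge\delta_{\{i\}}(C)=R_{|C|}>0$.

Let $m\ge2$. For a pair $\{i,j\}\subseteq B$, abbreviate the completion rates
from $B$ to $\delta_i,\delta_j,\delta_{ij}$. The contribution of this pair to
$e_B(D_1^2-R_mD_2)\one$ is
\[
 \delta_i(\delta_j+\delta_{ij})+\delta_j(\delta_i+\delta_{ij})-R_m\delta_{ij}.
\]
It vanishes by (E2) if neither server is extreme, and by (E1) if exactly one
is. If both are extreme, then $B\setminus\{i,j\}$ is recurrent, and
\eqref{eq:graded} gives $2R_m+\delta_{ij}=R_m+R_{m-1}$. The contribution is
then $R_m(R_m+R_{m-1})$. Also $e_BD_1\one=R_m\varphi(B)$. Consequently, every
regular probability vector $u$ on the recurrent sets of size $m\ge2$ satisfies
\begin{equation}\label{eq:moments}
 u\varphi=\frac1{R_m},\qquad
 (R_m+R_{m-1})\,u\binom{\varphi}{2}=\frac1{R_m}-R_2.
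\end{equation}

\emph{The rates of the largest shocks.}
Let $M$ be the set of extreme servers of $\I$, and put $q=|M|$. By
\eqref{eq:moments}, $q=1/R_c$. For $0\le j\le q$, let $u_j$ be the uniform law
on the sets $\I\setminus F$ with $F\subseteq M$ and $|F|=j$. All these sets
are recurrent. Put $v_j=(-1)^j\binom qju_j$. By (E2), each shock set $A$
contains some $i\in M$. Pairing the sets $F$ that differ only in $i$ gives
\begin{equation}\label{eq:alternating}
 \sum_{F\subseteq M}(-1)^{|F|}e_{\I\setminus(F\cup A)}=0.
\end{equation}
Multiply by $\mu_A$ and sum over $A$, using
$\sum_A\mu_Ae_{B\setminus A}=(\Sigma-\alpha(B))e_B+\sum_{k=1}^ce_BD_k$. By
\eqref{eq:graded}, the part of the resulting identity on level $c-j$ is
\[
 (\Sigma-f_{c-j})v_j=-\sum_{k=1}^jv_{j-k}D_k,\qquad 1\le j\le q.
\]
Here $\Sigma-f_{c-j}>0$, and $v_0=e_c$ is regular. By induction every $u_j$ is
regular. Thus $g_{c-j}=u_j\nu=\Theta-j\nu(M)/q$ is affine in $j$ for
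$0\le j\le q$. Taking differences,
\begin{equation}\label{eq:top-rates}
 kR_k=cR_c=\frac cq,\qquad c-q<k\le c.
\end{equation}

\emph{Exclusion of $3\le q<c$.}
Every integer $n$ satisfies $(n-q)(n-q+1)\ge0$, which can be written as
$\binom n2\ge(q-1)(n-q/2)$. By \eqref{eq:moments} and \eqref{eq:top-rates},
$u_1\varphi=q-q/c$, and hence
$u_1\binom\varphi2\ge\binom q2(c-2)/c$. Apply the second identity in
\eqref{eq:moments} to $u_0$ and $u_1$, taking $R_c,R_{c-1},R_{c-2}$ from
\eqref{eq:top-rates}:
\[
 q-R_2=\frac{q-1}2\Bigl(1+\frac c{c-1}\Bigr),\qquad
 q-\frac qc-R_2\ge\frac{q-1}2\Bigl(1+\frac{c-2}{c-1}\Bigr).
\]
Subtraction gives $q/c\le(q-1)/(c-1)$, that is, $q\ge c$.

\emph{Exclusion of $2=q<c$.}
Now $u_1$ is uniform on two sets, so $2u_1\varphi=4-4/c$ is an integer. Hence
$c=4$, and \eqref{eq:top-rates} gives $R_4=1/2$ and $R_3=2/3$. Applying
\eqref{eq:moments} to $u_0$ gives $R_2=5/6$. By (E1), $e_cD_1^3\one$ is an
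integer multiple of $R_4R_3R_2=5/18$. But it equals $1$ by regularity, a
contradiction.

\emph{The two remaining values.}
If $q=c$, then \eqref{eq:top-rates} and Lemma~\ref{lem:filling} show that
$\nu_{I_m}\ge1$ has mean $1$, so $\nu_{I_m}=1$ almost surely. If $q=1$, then
$R_c=1$, and all $R_m$ equal $1$ by monotonicity. In that case
$\nu_{I_m}\le\alpha(B_m)=m$ has mean $m$, so $\nu_{I_m}=m$ almost surely.
\end{proof}

The term ``extreme'' and the alternating sum \eqref{eq:alternating} are taken
from the theory of convex geometries, where such sums describe the M\"obius
function; see Edelman and Jamison~\cite{Edelman-Jamison:1985}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:sufficiency} shows that (c) implies (b). That (b)
implies (a) is Reich's argument~\cite{Reich:1957}, which applies to
independent servers as well. The upward jumps of $X$ after any time are the
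future arrivals, so they are independent of the path of $X$ up to that time.
Under time reversal, this says that the downward jumps before any time are
independent of the path from that time on. Finally, under (a) the output is
compound Poisson, so Proposition~\ref{prop:nonrandom} and
Theorem~\ref{thm:output}(iv) give (c).
\end{proof}

\section{Examples and special cases}
\label{sec:examples}

\begin{example}[Two servers]
Let $c=2$ and $\mu_{\{1,2\}}>0$. If the output is compound Poisson, then
$\nu_{I_1}$ is nonrandom by Theorem~\ref{thm:output}(iii), and hence so is
$\nu_{I_2}$. Thus, for every assignment rule, an input satisfying
\eqref{eq:input} gives compound Poisson output exactly in the following cases,
up to exchanging the servers. Here $u>0$ and $0<r<1$.
\[
\begin{array}{c|c|c|c}
 &(\mu_{\{1\}},\mu_{\{2\}},\mu_{\{1,2\}})&p_1(\{1,2\})&(a_1,a_2,a_3,\ldots)\\\hline
 \text{Harmonic}&(u,u,u)&\text{arbitrary}&(2ur,\ ur^2,\ 0,\ldots)\\
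 \text{Nested}&(0,u,u)&1&(ur,\ ur^2,\ 0,\ldots)
\end{array}
\]
\end{example}

\begin{example}[Three servers with matched bivariate laws]
Describe a homogeneous three-server mechanism by the rates of one singleton,
one pair and the triple. Bu, Thapa and Zhao~\cite{Bu-Thapa-Zhao:2026} compare
the waiting times of two families with the same bivariate residual-service
laws. With marginal rate $1$ and joint rate $1/2$ for each pair, their
mechanisms are $(0,\frac12,0)$ and $(\frac12,0,\frac12)$. Every point of the
segment between them has those bivariate laws. By Corollary~\ref{cor:rules},
only one point of the segment can have compound Poisson output under
\eqref{eq:input}, namely the harmonic mechanism
\[
 \bigl(\tfrac13,\tfrac16,\tfrac13\bigr)
 =\tfrac13\bigl(0,\tfrac12,0\bigr)+\tfrac23\bigl(\tfrac12,0,\tfrac12\bigr).
\]
\end{example}

\begin{corollary}[Queues in series]
Place finitely many independently driven copies of a station satisfying
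Theorem~\ref{thm:main}\textup{(c)} in series. Feed the first with batch rates
$R_kr^k$, and pass each departing batch to the next station. In stationarity,
the queue lengths at a common time are independent, each with law
$(1-r)r^n$.
\end{corollary}

\begin{proof}
This is the usual consequence of Burke's theorem~\cite{Kelly:1979}. Start the
stations independently with law $\pi$. The output of the first has the law of
its input, and is independent of the initial states, shocks and assignment
randomization of the others. The later queue lengths at time $t$ depend on the
first station only through its departures up to $t$, so they are independent
of its queue length at $t$. By induction on the number of stations, the queue
lengths have the product law at every time.
\end{proof}

\begin{remark}[Role of aperiodicity]
Take a queue with the Burke property and replace each server by a group of
$d\ge2$ servers that are always hit together. Fill one group at a time, and
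multiply all batch sizes by $d$. The new queue length is $d$ times the old
one, so the Burke property persists. The second condition in \eqref{eq:input}
excludes these rescaled copies.
\end{remark}

\begin{remark}[Role of a finite number of servers]
With infinitely many servers there is a continuum of reversible examples. For
$s>0$, let $k$ of $m$ customers depart at rate
\[
 \binom mk\int_0^1u^{k-1}(1-u)^{m-k+2s-1}\,du,
\]
and let batches of each size $k\ge1$ arrive at rate $r^k/k$. This is the
one-site reservoir dynamics
of~\cite[Section~2.4]{Frassek-Giardina-Kurchan:2020}, which has a reversible
negative binomial law. For every $s$, the rates with $m\le c$ define a
homogeneous $M/M_D/c$ mechanism. Theorem~\ref{thm:main} shows that, under
\eqref{eq:input}, only $s=1/2$ keeps the Burke property when $2\le c<\infty$.
\end{remark}

\section{Conclusion}

For stable aperiodic compound Poisson input and fixed idle-set assignment, the
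dependent $M/M_D/c$ queues with the Burke property are the harmonic queue and
the nested queue filled slowest first, with batch rates $R_kr^k$. In both, the
rate at which a batch of size $k$ departs does not depend on the number of
customers present, provided there are at least $k$. This gives a geometric
queue length and a product form for identical stations in series.

For the standard assignment rules, for equal marginal rates, and for two
servers, compound Poisson output alone confines dependent servers to these two
mechanisms. We have not proved this stronger statement for every rule. By
Theorem~\ref{thm:output}, a counterexample would have a geometric queue length
and would always send the first customer to a slowest server, while filling
the remaining servers in a random order of rates. We have also not shown that
the rescaled copies of Section~\ref{sec:examples} exhaust the periodic case.

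\end{document}
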